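# Even Holes and Constraint Nondegeneracy in Least Squares Covariance Matrix Problems with Prescribed Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing Newton method of Gao and Sun calibrates a covariance matrix at a quadratic rate, provided that the solution is constraint nondegenerate. In their test problems the prescribed correlations are zero or are confined to a small interval around zero. In this paper, we ask which patterns of zeros guarantee nondegeneracy for every input matrix. An even hole in the pattern always destroys the guarantee. We prove that there is no other obstruction among graphs with no star cutset, nor among graphs with no pyramid. The guarantee extends to the even-hole-free graphs assembled from such graphs by clique sums and 2-joins, and to sufficiently small lower and upper bounds. The proofs rest on a conservation law for matrix valued flows. The case of an arbitrary even-hole-free graph is left open.

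**Key words:** covariance matrix, constraint nondegeneracy, even-hole-free graph, quadratic convergence.

**AMS subject classifications:** 90C22, 15A83, 05C50, 05C75

## 1 Introduction

Let $G=(V,E)$ be a graph with $V=\{1,\ldots,n\}$. This paper concerns the least squares covariance matrix (LSCM) problem with prescribed zeros

$$\begin{array}{ll}\min & \frac12\|X-C\|^2\\ \text{s.t.} & X_{ii}=d_i,\quad i\in V,\\ & X_{ij}=0,\quad ij\in E,\\ & X\in\mathcal S^n_+,\end{array}\tag{1}$$

where $C\in\mathcal S^n$ and $d_1,\ldots,d_n>0$ are given. Here $\mathcal S^n$ is the space of symmetric matrices with the Frobenius norm, and $\mathcal S^n_+$ is its positive semidefinite cone. Examples 5.5 and 5.6 of Gao and Sun [5] have this form. Their Examples 5.7–5.9 replace the zeros by the bounds $|X_{ij}|\le0.1$.

The Slater condition always holds for (1). The quadratic convergence theorem of [5] also needs constraint nondegeneracy at the solution, which is the primal nondegeneracy of [2] and involves a matrix that is not known in advance. For $E=\emptyset$ it is automatic [11]. Qi [10] proved that the chordal graphs are exactly those for which it holds at every positive semidefinite completion of every partial positive definite matrix. Recently, Sekiguchi and Tanigawa [12] described the degenerate data in terms of cliques and chordless cycles when $G$ is a clique sum of complete graphs and $K_4$-minor-free graphs. Nondegeneracy is also closely related to the Strong Arnold Property [7], for which Lin [9] gave sufficient forcing rules, including one based on odd cycles.

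Qi's theorem allows the prescribed values to vary. When they are all zero, an induced cycle need not be harmful, and one may ask: which patterns make (1) nondegenerate for every $C$? We call such a graph *nondegenerate*. The following theorem shows that the answer depends on parity. A *hole* is an induced cycle of length at least four, and the other terms are recalled in Section 2.

**Theorem 1.1** *A graph with an even hole is not nondegenerate. Conversely, an even-hole-free graph is nondegenerate if it has no star cutset, or if it has no pyramid.*

*More generally, let $\mathcal G$ be the smallest class that contains these two kinds of even-hole-free graphs, and contains every even-hole-free graph having a clique cutset or a 2-join with both blocks in $\mathcal G$. Then every member of $\mathcal G$ is nondegenerate.*

Triangle-free graphs, claw-free graphs, chordal graphs, and the graphs of [12] have no pyramid. Graphs with no star cutset may contain many pyramids. For them we use a trace identity that depends on positive semidefiniteness, and Example 4.3 shows that the zero pattern of $X$ alone would not suffice. We conjecture that all even-hole-free graphs are nondegenerate, but we do not prove this.

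The rest of the paper is arranged as follows. Section 2 collects preliminaries. Section 3 introduces matrix valued flows and treats clique cutsets and 2-joins. Sections 4 and 5 deal with the two kinds of graphs in Theorem 1.1. Section 6 returns to the LSCM problem, with both equality and inequality constraints, and Section 7 concludes.

## 2 Preliminaries on even-hole-free graphs

All paths and subgraphs are induced. We write $N[v]$ for the closed neighborhood of a vertex $v$, and $N(D)$ for the set of vertices outside $D$ with a neighbor in $D$. A vertex $u\neq v$ *dominates* $v$ if $N[v]\subseteq N[u]$. A vertex $v$ is *simplicial* if $N[v]$ is a clique, and *universal* if $N[v]=V$. Two disjoint sets are *complete* (*anticomplete*) to each other if all (no) edges between them are present.

We need three configurations, each having no edges other than those described.

- A *theta* consists of three internally disjoint paths of length at least two with the same ends.
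- A *prism* consists of two disjoint triangles joined by three disjoint paths.
- A *pyramid* consists of a triangle and three paths from its vertices to a common end, disjoint except for that end, at most one of which has length one.

Thetas and prisms contain even holes. In a hole or a pyramid, no vertex dominates another.

A *star cutset* is a set whose removal disconnects $G$ and which contains a vertex adjacent to all its other vertices. A possibly empty clique $K$ is a *clique cutset* if $V\setminus K$ splits into nonempty anticomplete sets $D_1,D_2$. Its *blocks* are the graphs $G[D_i\cup K]$.

A *2-join* is a partition $V=U_1\cup U_2$, with disjoint nonempty sets $A_i,B_i\subseteq U_i$, such that:

- $A_1$ is complete to $A_2$, $B_1$ is complete to $B_2$, and there are no other edges between $U_1$ and $U_2$;
- each $U_i$ properly contains a path $Q_i$ from $A_i$ to $B_i$ with no interior vertex in $A_i\cup B_i$.

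The *block* $G_1$ is obtained by replacing $U_2$ with a *marker path* of length $3$ or $4$, of the same parity as $Q_2$, whose ends are complete to $A_1$ and to $B_1$, respectively. The block $G_2$ is defined symmetrically. If $G$ is even-hole-free, then $Q_1$ and $Q_2$ have opposite parities, since together they form a hole.

Call $G$ a *grounded line tree* if it has a clique $K$ with $1\le|K|\le2$ such that $G-K$ is the line graph of a tree $\tau$ with at least two edges, each pendant edge of $\tau$ has exactly one neighbor in $K$, and the other edges of $\tau$ have none.

We use two published results. The first is the decomposition theorem of da Silva and Vušković [4]. Their basic graphs other than cliques, namely holes, long pyramids and extended nontrivial basic graphs, are grounded line trees. See [8] for this form of the definition, and also [13, Section 4] for the blocks.

**Proposition 2.1** *Let $G$ be a connected even-hole-free graph with no star cutset. Then $G$ is a clique or a grounded line tree, or $G$ has a 2-join whose blocks are connected, even-hole-free, and without star cutsets.*

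The second is statement 3.2 of Chudnovsky and Seymour [3], who derive it from [1].

**Proposition 2.2** *Let $G$ be even-hole-free, let $H$ be a hole, and let $v\notin H$ be such that $G-N[v]$ is connected. Then $v$ is complete or anticomplete to $H$, or its neighbors in $H$ form a path, or it has exactly three neighbors in $H$, two of which are adjacent.*

## 3 Matrix valued flows

A *flow* on a graph consists of subspaces $V_a$ of a Euclidean space, with orthogonal projectors $\Pi_a$, and of matrices $T_{ab}$, such that for every edge $ab$,

$$\Pi_a\Pi_b=0,\qquad T_{ab}=\Pi_aT_{ab}\Pi_b,\qquad T_{ba}=T_{ab}^T .$$

We put $T_{ab}=0$ when $ab$ is not an edge. The *load* at $a$ is $L_a:=\sum_bT_{ab}$, and the flow is *balanced* at $a$ if $L_a=0$.

An edge $rr'$ is *flat* if it is the middle edge of a path $p\,r\,r'\,q$ in which $r$ and $r'$ have degree two in $G$. We say that $G$ is *good* if it has the following two properties.

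**(P1)** Every flow on $G$ that is balanced at all vertices is zero.

**(P2)** For every flat edge $rr'$, every flow on $G-rr'$ that is balanced outside $\{r,r'\}$ satisfies $T_{rp}+T_{r'q}=0$.

Property (P1) will give nondegeneracy. Property (P2) is the conservation law that makes induction possible. Note that $V_r$ and $V_{r'}$ need not be orthogonal in (P2).

**Lemma 3.1** *Let $T$ be a flow on $G$.*

(i) *If $u$ dominates $v$ and $L_v=0$, then $T_{vu}=0$.*

(ii) *If $T$ is balanced on a set $D$, then $F:=\sum_{s\in N(D)}\sum_{w\in D}T_{sw}$ is symmetric.*

(iii) *If, in addition, $N(D)$ is a clique, then $T$ is the sum of a flow on $G[D\cup N(D)]$ that is balanced everywhere and a flow on $G-D$ with the same loads as $T$.*

**Proof.** (i) We have $T_{vu}=L_v\Pi_u$.

(ii) Balance on $D$ gives $F=-\sum_{w,w'\in D}T_{ww'}$.

(iii) For $s\in N(D)$ we have $\sum_{w\in D}T_{sw}=\Pi_sF$ and $\Pi_sF\Pi_s=0$. Since $F$ is symmetric, $F=\sum_{s'\in N(D)}F\Pi_{s'}$. Define the first flow to equal $T$ on the edges meeting $D$ and $-\Pi_sF\Pi_{s'}$ on each edge $ss'$ of the clique. It is balanced everywhere, and the second flow is the remainder. □

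A matrix $M$ whose range is orthogonal to that of $M^T$ can be *transported* along a path $m_0m_1\ldots m_k$. For this, put

$$T_{m_im_{i+1}}:=\begin{cases}-M& i\text{ even},\\ M^T& i\text{ odd},\end{cases}\tag{2}$$

and let the subspace at an interior vertex $m_i$ be the range of $T_{m_im_{i+1}}$. The interior vertices are then balanced.

**Proposition 3.2** *Let $G$ be even-hole-free and have a clique cutset or a 2-join whose blocks are good. Then $G$ is good.*

**Proof.** We consider the two cases separately.

*Case 1: a clique cutset.* Property (P1) follows from Lemma 3.1(iii). For (P2), suppose first that $rr'$ lies on no cycle. Lemma 3.1(ii), applied to the component of $G-r$ containing $p$, shows that $T_{rp}$ is symmetric, hence zero. Likewise $T_{r'q}=0$.

Otherwise $rr'$ lies on a hole. This hole is contained in one block, say $G[D_1\cup K]$, and $N(D_2)$ avoids $r$ and $r'$. Remove $D_2$ by Lemma 3.1(iii) and apply (P2) in that block.

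*Case 2: a 2-join.* Let $T$ be balanced on $U_2$, and put

$$M:=\sum_{a'\in A_2,\,a\in A_1}T_{a'a},\qquad N:=\sum_{b'\in B_2,\,b\in B_1}T_{b'b}.$$

In $G_2$, give the marker end $\hat a$ that replaces $A_1$ the subspace $\sum_{a\in A_1}V_a$, and put $T_{a'\hat a}:=\sum_{a\in A_1}T_{a'a}$. Treat the other end in the same way. Transport the resulting loads $M^T$ and $N^T$ from the two ends to a flat edge of the marker. Since $Q_1$ and $Q_2$ have opposite parities, (P2) for $G_2$ gives

$$N=-M\quad\text{if }Q_2\text{ is even},\qquad N=M^T\quad\text{if }Q_2\text{ is odd}.\tag{3}$$

Now merge $A_2$ and $B_2$ in the same way into the ends $m_0$ and $m_k$ of the marker of $G_1$, and transport $M$ along it. By (2) and (3), we obtain a flow on $G_1$ that is balanced on the marker and has the same loads as $T$ on $U_1$.

If $T$ is balanced everywhere, this flow is zero, and so is the analogous flow on $G_2$. Thus $T$ vanishes inside $U_1$ and inside $U_2$, and the array $(T_{aa'})_{a\in A_1,a'\in A_2}$ has zero row and column sums. Since there is no hole of length four, one of $A_1,A_2$ is a clique. Multiplying these sums by the projectors of that clique gives $T_{aa'}=0$. The same holds for $B_1,B_2$, which proves (P1).

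If a flat edge $rr'$ lies inside one side, say $U_1$, it is flat in $G_1$, and the construction proves (P2). Otherwise we may assume that $r\in A_1$ and $r'\in A_2$. If $p\in A_2$, then $r$ has no neighbor in $U_1$, so $Q_1$ starts at $q\in A_1$, and $p,q$ are adjacent, a contradiction. Hence $A_2=\{r'\}$, and similarly $A_1=\{r\}$.

Repeat the construction with $V_{\hat a}:=V_q$ and $M=T_{r'\hat a}:=-T_{r'q}$. This gives a flow on $G_1-rm_0$ with $T_{m_0m_1}=T_{r'q}$. The edge $rm_0$ is flat in $G_1$, so (P2) for $G_1$ completes the proof. □

## 4 Graphs with no star cutset

**Proposition 4.1** *Every even-hole-free grounded line tree is good.*

**Proof.** For a pendant edge $\ell$ of $\tau$, let $k(\ell)$ be its neighbor in $K$. Let $e,e'$ be distinct edges of $\tau$ at a node $o$, and root $\tau$ at $o$. Let $\tau_e$ consist of $e$ and its descendants, with $e$ at depth zero, and define $\tau_{e'}$ similarly.

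Pendant edges $\ell\in\tau_e$ and $\ell'\in\tau_{e'}$ at depths $j$ and $j'$ are joined in $G-K$ by a path of length $j+j'+1$. Adding $k(\ell)$ and $k(\ell')$ gives a triangle or a hole. Hence

$$k(\ell)=k(\ell')\iff j\equiv j'\pmod 2.\tag{4}$$

We claim that

$$T_{ee'}=0\quad\text{whenever }T\text{ is balanced on }\tau_e\cup\tau_{e'}.\tag{5}$$

We use induction on $|\tau_e|+|\tau_{e'}|$. For an edge $f$ of these two branches, let $M(f):=T_{f\,k(f)}$ if $f$ is pendant, and otherwise let $M(f):=\sum_gT_{fg}$, summed over the children $g$ of $f$. By induction, $T$ vanishes between any two children of $f$. Balance at the children then gives $M(f)=-\sum_gM(g)^T$. Therefore

$$M(e)=\sum_{\ell\text{ at even depth}}T_{\ell\,k(\ell)}-\sum_{\ell\text{ at odd depth}}T_{k(\ell)\,\ell},\tag{6}$$

where $\ell$ runs over the pendant edges in $\tau_e$, and likewise for $M(e')$.

By (4), each term in the expansion of $\operatorname{tr}(M(e)M(e'))$ is, up to sign, the trace of one of

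$$T_{\ell k}T_{\ell'k},\qquad T_{k\ell}T_{k\ell'},\qquad T_{\ell k}T_{k'\ell'},\qquad T_{k\ell}T_{\ell'k'},$$

where $k\ne k'$ belong to $K$. The first two traces vanish because $k$ is adjacent to $\ell$ and $\ell'$. The last two vanish because $k$ is adjacent to $k'$.

On the other hand, balance at $e$ and $e'$ gives $M(e)=-\sum_fT_{ef}$ and $M(e')=-\sum_gT_{e'g}$, where $f$ and $g$ run over the edges at $o$. These edges form a clique of $G$, so $\operatorname{tr}(T_{ef}T_{e'g})=0$ unless $f=e'$ and $g=e$. Thus

$$0=\operatorname{tr}\big(M(e)M(e')\big)=\operatorname{tr}(T_{ee'}T_{e'e})=\|T_{ee'}\|^2,\tag{7}$$

which proves (5).

If $T$ is balanced everywhere, (5) shows that it vanishes on $G-K$. Balance at the pendant edges, and then on $K$, gives (P1).

Now let $rr'$ be flat. We may assume that $r,r'\notin K$. Indeed, if $|K|=2$, a vertex of $K$ of degree two can be moved into $\tau$ as a new pendant edge. If $K$ is a single vertex of degree two, then $G$ is a cycle and any vertex can serve as $K$.

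So $r$ and $r'$ are the only edges at some node of $\tau$, and $\tau=\tau_r\cup\tau_{r'}$. Formula (6) holds for $M(r)=T_{rp}$ and $M(r')=T_{r'q}$, because it uses balance only at proper descendants. By (4), all pendant edges at even depth have the same neighbor $x\in K$, and all those at odd depth have the same neighbor $y\ne x$. If $|K|=1$, only one parity occurs, and balance on $K$ gives $M(r)+M(r')=0$. If $K=\{x,y\}$, balance at $x$ and $y$ gives

$$M(r)+M(r')=\sum_\ell T_{\ell x}-\sum_\ell T_{y\ell}=-T_{yx}+T_{yx}=0.$$

This proves (P2). □

**Theorem 4.2** *Every even-hole-free graph with no star cutset is good.*

**Proof.** We may assume that $G$ is connected, and we use induction on $|E|-|V|$. Cliques are good by Lemma 3.1(i), and grounded line trees by Proposition 4.1. Otherwise, take the 2-join provided by Proposition 2.1.

The value of $|E|-|V|$ for $G_1$ equals that for $G[U_1\cup Q_2]$. The latter is smaller than that for $G$, because $G$ has no cut vertex, so each component of the nonempty set $U_2\setminus Q_2$ sends at least two edges to the rest. The same holds for $G_2$. Both blocks are therefore good, and Proposition 3.2 applies. □

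The last equality in (7) uses the symmetry and positivity of the inner product. The next example shows that some such property is needed.

**Example 4.3** Take three paths $s\,a_1\,a\,a_2\,t$, $s\,b_1\,b\,b_2\,t$ and $s\,c_1\,c\,c_2\,t$, and add the edges $a_1c_1$, $a_2b_1$ and $b_2c_2$. All holes of this graph have length $5$, $7$ or $9$. It is a grounded line tree with $K=\{a_2,b_1\}$, so it is good.

Let $Z\in\mathcal S^{11}$ have the entries $1,-1,1,-1$ on the successive edges of each path, and zeros elsewhere. Its rows satisfy

$$Z_s+Z_a+Z_b+Z_c+Z_t=0,\qquad Z_{a_1}+Z_{a_2}=Z_{b_1}+Z_{b_2}=Z_{c_1}+Z_{c_2}.$$

Hence the row of each vertex is a linear combination of the rows of its non-neighbors. In other words, $XZ=0$ for some nonsymmetric $X$ with unit diagonal and zeros on $E$.

## 5 Graphs with no pyramid

Graphs with no pyramid may have star cutsets of a complicated kind. We shall simplify them by splitting vertices, and we first study the graphs that result.

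Write $W_v:=V\setminus N[v]$ and $S_v:=N(W_v)$. Thus $S_v$ consists of the neighbors of $v$ that $v$ does not dominate.

**Assumption 5.1** *The graph $G$ has no even hole and no pyramid, and $W_v$ is nonempty and connected for every $v$.*

Under this assumption, the neighbors of a vertex $v$ on a hole $H\not\ni v$ form a path, called its *arc*, unless they are none or all of $H$. This follows from Proposition 2.2, whose last alternative would otherwise give a pyramid. If the arc has at least three vertices, replacing its interior by $v$ gives a hole, so the arc has an odd number of vertices.

A *rung* of $v$ is a path between two nonadjacent vertices of $S_v$ with interior in $W_v$. It forms a hole with $v$, so its length is odd.

**Lemma 5.2** *Under Assumption 5.1, no set $S_v$ contains three pairwise nonadjacent vertices.*

**Proof.** Suppose that $s_1,s_2,s_3$ are such vertices. None of them has a neighbor on a rung between the other two, since its arc on the corresponding hole is $\{v\}$.

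Fix a rung between $s_1$ and $s_2$, with interior $P$. Take a shortest path $s_3\,q_1\ldots q_k$ with all $q_i\in W_v$ such that $q_k$ has a neighbor in $P$. Suppose that some $q_i$ is adjacent to $s_1$ or $s_2$. Take the first one, adjacent to $s_1$, say. A rung from $s_3$ to $s_2$ with interior in $\{q_1,\ldots,q_k\}\cup P$ then contains $q_i$, a neighbor of $s_1$, which is impossible.

So the arc of $q_k$ lies in $P$. If it has two vertices we obtain a pyramid, and otherwise a theta. □

**Lemma 5.3** *Under Assumption 5.1, if a vertex $x$ outside a hole $H$ has exactly one or two neighbors in $H$, then one of them dominates $x$.*

**Proof.** Suppose that $x$ has a single neighbor $a$, which does not dominate it. Then $x$ and the two neighbors of $a$ on $H$ contradict Lemma 5.2 for $S_a$.

Now let $H=a\,h_1\ldots h_m\,b$, where $m\ge3$ is odd. Suppose that $x$ has the arc $\{a,b\}$ and is dominated by neither vertex. Take a shortest path $Q$ from $x$, with its other vertices in $W_a$, to a vertex $q$ adjacent to some $h_j$. Choose $j$ least. Then $H_1:=Q\cup\{a,h_1,\ldots,h_j\}$ is a hole.

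The arc of $b$ on $H_1$ contains $a$ and $x$ but not $h_1$. It therefore meets $Q$ in an initial segment, ending at a vertex $z$. If $z=x$, then $H\cup Q$ contains a prism when the arc of $q$ on $H$ has two vertices, and a pyramid otherwise. If $z\neq x,q$, then $b$ is the only neighbor of $z$ on $H$ and does not dominate $z$, contrary to the first paragraph. Hence $b$ is complete to $Q$, and the arc of $q$ on $H$ is $h_j\ldots h_m\,b$. Moreover $j\ge2$, since otherwise $q\,h_1\,a\,b$ is a hole.

Symmetrically, there is a path $Q'$ from $x$ to a vertex $q'$, with $Q'-x\subseteq W_b$ and $a$ complete to $Q'$. The arc of $q'$ is $a\,h_1\ldots h_i$ with $i\le m-1$, and $H_2:=Q'\cup\{h_i,\ldots,h_m,b\}$ is a hole.

The sets $Q-x$ and $Q'-x$ are disjoint. They are anticomplete, since an edge between them would form a hole of length four with $a$ and $b$. In particular, the common neighbors of $q$ and $q'$ form a clique, so $i\le j+1$.

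If $i=j+1$, the arcs of $q$ and $q'$ have $m-j+2\ge4$ and $j+2\ge4$ vertices, and one of these numbers is even. If $i\le j$, then $H_3:=Q\cup Q'\cup\{h_i,\ldots,h_j\}$ is a hole, and

$$|H_1|+|H_2|=|H|+|H_3|+1,$$

although all four lengths are odd. Both cases are impossible. □

**Lemma 5.4** *Under Assumption 5.1, if no vertex of $S_x$ dominates $x$, then $G[W_x\cup S_x]$ is chordal.*

**Proof.** Write $W=W_x$ and $S=S_x$. No vertex of $W$ has two nonadjacent neighbors in $S$, since there is no hole of length four. Suppose that $H\subseteq W\cup S$ is a hole.

We may assume that $H$ meets $W$. Otherwise, let $t,s,t'$ be consecutive on $H$, and let $P$ be a rung between $t$ and $t'$. If $s$ is not complete to $P$, then $P\cup\{s\}$ contains a hole meeting $W$. If it is, then $H\setminus\{t,s,t'\}$ is anticomplete to the interior of $P$, and $P\cup(H-s)$ is such a hole.

Let $I:=H\cap S$, the set of neighbors of $x$ on $H$. There are four cases.

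*Case 1: $|I|=1$ or $2$.* By Lemma 5.3, a vertex of $S$ dominates $x$, a contradiction.

*Case 2: $I=\emptyset$.* Fix $y\in H$. Take a shortest path $x=q_0,\ldots,q_k$ in $W_y$ to a vertex with a neighbor in $H$. No vertex of $H$ dominates $q_k$, because none is adjacent to $q_{k-1}$. By Lemma 5.3, the arc of $q_k$ has at least three vertices.

Replacing its interior by $q_k$ gives a hole on which $q_{k-1}$ has the single neighbor $q_k$. So $q_k$ dominates $q_{k-1}$. This forces $k=1$, and then $q_1\in S$ dominates $x$.

*Case 3: $|I|\ge5$.* Let $s$ be an end of $I$ and $t$ the next vertex. Replace the interior of $I$ by $x$. On the new hole, $t$ has exactly the neighbors $x$ and $s$, and neither dominates it. This contradicts Lemma 5.3.

*Case 4: $I=s\,t\,s'$.* Take a shortest path $t\,w_1\ldots w_k$ with all $w_i\in W$ such that $w_k$ has a neighbor in $H\cap W$. We claim that one of $s,s'$ is anticomplete to $\{w_1,\ldots,w_k\}$. This is clear for $k=1$.

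For $k\ge2$, Lemma 5.3 shows that $w_1$ is dominated by $s$ or $s'$, say by $s$. Applying the lemma successively to $w_2,\ldots,w_{k-1}$ shows that $s$ is adjacent to every $w_i$. So $s'$ is adjacent to none.

Thus, up to symmetry, the path extends along $H\cap W$ to $s'$ and forms a hole meeting $S$ in exactly $t$ and $s'$. This is excluded by Case 1. □

**Lemma 5.5** *In the setting of Lemma 5.4, suppose that no vertex of $W_x$ is simplicial in $G$. Then $W_x\cup S_x$ has a coloring with two colors such that*

(i) *vertices of $S_x$ with the same color are adjacent;*

(ii) *the ends of an edge meeting $W_x$ have different colors, unless one of them dominates the other.*

**Proof.** Take a clique tree [6] of the chordal graph $G[W\cup S]$, which is not complete. Each leaf of this tree contains a vertex lying in no other maximal clique. These vertices are simplicial in $G[W\cup S]$, so they lie in $S$, and they are pairwise nonadjacent.

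By Lemma 5.2, the tree is a path $K_1,\ldots,K_m$ with such vertices $s\in K_1$ and $s'\in K_m$. The same lemma gives $S\subseteq K_1\cup K_m$. Let $[\alpha(v),\beta(v)]$ be the interval of indices of the cliques containing $v$. Then $\alpha(w)<\beta(w)$ for all $w\in W$.

For $i<m$, choose $p_i\in K_i\setminus K_{i+1}$, with $p_1=s$. Starting at $w\in W$, repeatedly pass from the current vertex $v$ to $p_{\alpha(v)}$ until $S$ is reached. This gives an induced path, the *left path* of $w$, of length $\lambda(w)$. Its vertices $v\ne w$ satisfy $\beta(v)\le\alpha(w)$. Define the *right path*, of length $\rho(w)$, symmetrically. Together the two paths form a rung, so $\lambda(w)+\rho(w)$ is odd.

Color $w\in W$ by the parity of $\lambda(w)$. Give $S\cap K_1$ the color $0$, and the rest of $S$ the color $1$. Then (i) holds. For (ii), let $uw$ be an edge with $w\in W$, neither end of which dominates the other.

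- If $u\in W$, the two intervals are not nested, so we may assume that $\alpha(u)<\alpha(w)$ and $\beta(u)<\beta(w)$. The left path of $u$ and the right path of $w$ form a rung. Hence $\lambda(u)\equiv\rho(w)\not\equiv\lambda(w)$ modulo $2$.
- If $u\in S\cap K_1$, then $\beta(u)<\beta(w)$. So $u$ and the right path of $w$ form a rung, and $\lambda(w)$ is odd.
- If $u\in S\setminus K_1$, then $\alpha(w)<\alpha(u)$. So $u$ and the left path of $w$ form a rung, and $\lambda(w)$ is even.

This proves (ii). □

**Theorem 5.6** *Every graph with no even hole and no pyramid is good.*

**Proof.** By a *counterexample* we mean a flow on a graph with no even hole and no pyramid, of one of two types.

- *Type I.* The flow is nonzero and balanced everywhere. In this case, put $R:=\emptyset$.
- *Type II.* There is a path $R=p\,r\,r'\,q$ such that every vertex outside $R$ adjacent to $r$ or $r'$ is complete to $R$. Moreover, $V_r=V_{r'}=0$, the flow is balanced outside $\{p,q\}$, and $L_p+L_q\ne0$.

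A failure of (P2) gives Type II, after the flow on $rp$ and $r'q$ is set to zero. So it suffices to show that there is no counterexample.

Suppose that $x\notin R$ satisfies $T_{sx}=0$ for every $s$ other than $p$ and $q$. Then deleting $x$ leaves a counterexample, because in Type II balance at $x$ gives $T_{px}+T_{qx}=0$. By Lemma 3.1(i), this applies to universal vertices and to simplicial vertices outside $R$.

Among the counterexamples with no universal vertex, choose one with as few nonadjacent pairs as possible. Subject to this, let it have as many vertices as possible. Such a choice exists, since the number of vertices is at most twice the number of nonadjacent pairs. No proper induced subgraph then carries a counterexample. In particular, no vertex outside $R$ is simplicial.

Let $Y$ be the set of vertices complete to $R$. In Type I we have $Y=V$. In Type II, $Y$ is a clique, since $p$ and $q$ are nonadjacent.

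*Step 1: every $W_x$ is connected.* First let $x=r$. A component of $W_r$ not containing $q$ has its neighbors in the clique $Y\cup\{p\}$, so it could be removed by Lemma 3.1(iii). The case $x=r'$ is symmetric.

For any other $x$, the set $R\cap W_x$ is empty or connected. So if $W_x$ is disconnected, it has a component $W$ disjoint from $R$. Form a graph $G^+$ by making $x$ complete to $W$ and adding a vertex $x'$ adjacent exactly to the vertices outside $W$. This graph has one more vertex, the same number of nonadjacent pairs, and no universal vertex. The condition on $R$ still holds.

In $G^+$, the vertex $x$ dominates every vertex of $W$, and $x'$ dominates every vertex of $W_x\setminus W$. A hole or pyramid containing $x'$ contains a non-neighbor of $x'$, so it meets $W$. It therefore avoids both $x$ and $W_x\setminus W$, and replacing $x'$ by $x$ gives a copy of it in $G$. A hole or pyramid avoiding $x'$ cannot both contain $x$ and meet $W$, so it already lies in $G$. Thus $G^+$ has no even hole and no pyramid.

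It remains to transfer the flow. Enlarge the Euclidean space by an orthogonal copy $V_{x'}$ of $V_x$. Let $J$ be an orthogonal involution that exchanges these two subspaces and fixes their orthogonal complement pointwise. For $s\in N(W)$, put

$$F_s:=\sum_{w\in W}T_{sw}\Pi_x .$$

By Lemma 3.1(ii), $\sum_sF_s=\sum_{s,w}T_{ws}\Pi_x=0$. Make the following changes.

- Replace $V_w$ by $JV_w$ for $w\in W$.
- Replace $T_{ab}$ by $JT_{ab}J$ on each edge of $G$ meeting $W$.
- For $s\in N(W)$, add $F_s$ to $T_{sx}$ and put $T_{sx'}:=-F_sJ$.

The other new edges carry zero. Since $J$ fixes $V_s$ for $s\in N(W)$, and $JV_w\perp V_x$, this is a flow on $G^+$. The identity

$$\sum_{w\in W}T_{sw}J=\sum_{w\in W}T_{sw}-F_s+F_sJ$$

shows that the loads on $N(W)$ are unchanged. All other loads are unchanged as well, and $x'$ is balanced. This contradicts our choice, so Assumption 5.1 holds.

*Step 2: $Y=\emptyset$.* Otherwise, choose $x\in Y$ of maximum degree. A vertex of $S_x$ dominating $x$ would lie in $Y$ and have larger degree. So Lemma 5.5 applies. Let $S^0$ and $S^1$ be the color classes in $S_x$.

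The flow is balanced on $W_x$, and no vertex of $W_x$ dominates a vertex of $S_x$. By Lemma 3.1(i), every edge that meets $W_x$ and carries a nonzero matrix therefore has ends of different colors. Add the loads at the vertices of $W_x$ of color $0$, and subtract the transposed loads at those of color $1$. The edges inside $W_x$ cancel, leaving

$$\sum_{s\in S^0}\sum_{w\in W_x}T_{sw}=\sum_{s\in S^1}\sum_{w\in W_x}T_{ws}.\tag{8}$$

Multiplication on the right by $\Pi_x$ annihilates the right side of (8). Since $S^0$ is a clique, it follows that $\sum_{w\in W_x}T_{sw}\Pi_x=0$ for each $s\in S^0$. Transposing (8) gives the same conclusion on $S^1$. Hence $T_{sx}=L_s\Pi_x=0$ for every balanced neighbor $s$ of $x$. So $x$ can be deleted, a contradiction.

*Step 3: conclusion.* We are now in Type II, and $r$ and $r'$ have degree two. Both $p$ and $q$ have a neighbor outside $R$. Otherwise Lemma 3.1(iii) would force $V=R$, and then $L_p=L_q=0$.

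Thus Lemma 5.5 applies to $x=r$, with $S_r=\{p,r'\}$. By (i), $p$ and $r'$ have different colors. By (ii), so do $r'$ and $q$. Neither $p$ nor $q$ is dominated, so every edge with a nonzero matrix has ends of different colors.

The sum of the loads in the color class of $p$ and $q$ is therefore the transpose of the sum in the other class, which is zero. Hence $L_p+L_q=0$, a contradiction. □

## 6 The least squares covariance matrix problem

We now allow inequality constraints:

$$\begin{array}{ll}\min & \frac12\|X-C\|^2\\ \text{s.t.} & X_{ii}=d_i,\quad i\in V,\\ & l_{ij}\le X_{ij}\le u_{ij},\quad ij\in E,\\ & X\in\mathcal S^n_+,\end{array}\tag{9}$$

where $l_{ij}\le u_{ij}$, and a constraint with $l_{ij}=u_{ij}$ is treated as an equality.

By [5, (54)], constraint nondegeneracy fails at a feasible $X$ if and only if $XZ=0$ for some nonzero $Z\in\mathcal S^n$ supported on the diagonal and the active edges. This condition is invariant under the scaling $(X,Z)\mapsto(DXD,D^{-1}ZD^{-1})$ with $D$ positive diagonal. So we may take all $d_i=1$ when checking it. Note also that every feasible $X$ is the solution for $C=X$.

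**Proof of Theorem 1.1.** Let $G\in\mathcal G$. By Theorems 4.2 and 5.6 and Proposition 3.2, $G$ is good.

Let $X$ be feasible for (1), with Gram vectors $v_i$, and let $XZ=0$ as above. Then $Z_{ii}=(XZ)_{ii}=0$ and $\sum_jZ_{ij}v_j=0$ for all $i$. Hence

$$V_i:=\mathbb Rv_i,\qquad T_{ij}:=Z_{ij}v_iv_j^T$$

define a flow that is balanced everywhere. By (P1), $Z=0$.

Conversely, let $H$ be an even hole. Assign two orthogonal unit vectors alternately to its vertices, and further orthonormal vectors to the other vertices. Since $H$ is induced, the Gram matrix $X$ is feasible. Let $Z$ take the values $1$ and $-1$ alternately on the edges of $H$, and zero elsewhere. Then $XZ=0$. □

In the presence of an even hole, even uniqueness of the multipliers can fail. With $X$ and $Z$ as in the last paragraph, let $\Pi$ be the projector onto $\ker X$ and put $C:=X-\Pi$. Since $Z=\Pi Z\Pi$, the projection of $C+tZ$ onto $\mathcal S^n_+$ equals $X$ for all small $|t|$. So the dual problem has a segment of solutions.

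**Theorem 6.1** *For each $G\in\mathcal G$ there exists $\delta>0$ with the following property. Suppose that*

$$|l_{ij}|,\ |u_{ij}|\le\delta\sqrt{d_id_j},\qquad ij\in E.$$

*Then, for every $C$, the solution of (9) is constraint nondegenerate, and the smoothing Newton method [5, Algorithm 3.1] converges quadratically from every starting point.*

*In contrast, if $G$ is any graph with an even hole and $0\le\delta<1$, then problem (9) with $u_{ij}=-l_{ij}=\delta\sqrt{d_id_j}$ is degenerate for some $C$.*

**Proof.** Suppose that no $\delta$ guarantees nondegeneracy. After scaling, we obtain correlation matrices $X^k$ whose entries on $E$ tend to zero, and matrices $Z^k$ of unit norm, supported on the diagonal and $E$, with $X^kZ^k=0$. An accumulation point of $(X^k,Z^k)$ contradicts Theorem 1.1.

We may also take $\delta<1/n$. The matrix with diagonal $d$, entries $(l_{ij}+u_{ij})/2$ on $E$, and zeros elsewhere is then positive definite. So the generalized Slater condition of [5] holds. By [5, Theorem 4.1], the iterates are bounded and their accumulation points are solutions. By [5, Theorem 4.4], nondegeneracy then gives quadratic convergence of the whole sequence.

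For the last assertion, repeat the construction in the proof of Theorem 1.1 with two unit vectors whose inner product is $\delta$. All edges of the hole are then active. □

## 7 Conclusions

In this paper, we studied which patterns of prescribed zeros keep the LSCM problem constraint nondegenerate for all data. The absence of even holes is always necessary. We showed that it is sufficient for graphs with no star cutset, for graphs with no pyramid, and for their even-hole-free compositions by clique sums and 2-joins. For these patterns, the quadratic convergence of the smoothing Newton method needs no assumption on the solution, even when the zeros are relaxed to sufficiently small bounds.

Our argument covers the basic graphs and the 2-joins of the decomposition theorem in [4], but not arbitrary star cutsets in the presence of pyramids. Whether every even-hole-free graph is nondegenerate remains open.
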